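# Size of semidefinite approximations for the spectral norm and nuclear norm of order three tensors with one fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Jiang and Li approximated the nuclear norm of a real $\ell\times m\times n$ tensor with fixed $\ell$, to relative error $\epsilon$, by a semidefinite program of size $O((m+n)\epsilon^{-(\ell-1)/2})$. We ask how much smaller such a program can be, allowing every semidefinite program whose feasible region is independent of the tensor and whose objective is linear in it. For $\ell\ge2$ and $\epsilon^{-1/2}\le m\le n$, the best exponent of $1/\epsilon$ is exactly $(\ell-2)/2$. Replacing spherical grid points by great circles gives size $O(m\epsilon^{-(\ell-2)/2}+\sqrt{mn})$. Conversely, size $\Omega(m\epsilon^{-(\ell-2)/2+\delta}+\sqrt{mn})$ is necessary in this range for every fixed $\delta>0$. The lower bound needs no complexity assumption. Both bounds also hold for the spectral norm, and they extend to higher-order tensors with all but two dimensions fixed.

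## 1 Introduction

The spectral norm and nuclear norm of a matrix are optimal values of small semidefinite programs. For tensors of order three, both norms are NP-hard to compute [7, 13]. Tensors with a fixed number of matrix slices lie between these cases. This paper studies how much each additional slice costs in semidefinite optimization.

For $\mathcal T\in\mathbb R^{\ell\times m\times n}$ with $m\le n$, the two norms are
$$
\|\mathcal T\|_\sigma=\max_{\|\boldsymbol x\|=\|\boldsymbol y\|=\|\boldsymbol z\|=1}\langle\mathcal T,\boldsymbol x\otimes\boldsymbol y\otimes\boldsymbol z\rangle,
\qquad
\|\mathcal T\|_*=\max_{\|\mathcal Z\|_\sigma\le1}\langle\mathcal T,\mathcal Z\rangle .
$$
Hu, Jiang and Li [14] proved that both are computable in polynomial time for fixed $\ell$, and gave implementable approximation schemes. Their scheme for the nuclear norm imposes one matrix inequality of order $m+n$ at each point of a grid on the unit sphere of $\mathbb R^\ell$. Relative error $\epsilon$ takes $\Theta(\epsilon^{-(\ell-1)/2})$ points. Sphere coverings were developed further by He, Hu, Jiang and Li [12], and applied to nuclear norm minimization by Chen, Zhang and Jiang [3]. For $\ell=2$, Friedland and Li [6] found exact semidefinite programs through the numerical radius.

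A volume argument shows that a better covering by points cannot improve the exponent $(\ell-1)/2$. A semidefinite program need not come from a covering, however, so we work in the standard model of extended formulations [5, 9]. A *formulation of size $r$* consists of an affine subspace $\mathbb L$ of the symmetric $r\times r$ matrices and an affine map $\pi:\mathbb L\to\mathbb R^{\ell\times m\times n}$. It has *error $\epsilon$ for the nuclear norm* if
$$
\|\mathcal T\|_*\le\sup\{\langle\mathcal T,\pi(X)\rangle:X\in\mathbb L,\ X\succeq O\}\le(1+\epsilon)\|\mathcal T\|_*\quad\text{for all }\mathcal T. \tag{1}
$$
Several matrix inequalities count as one block diagonal inequality, so their orders add. Let $s_*(\ell,m,n,\epsilon)$ be the least size of such a formulation, and define $s_\sigma(\ell,m,n,\epsilon)$ likewise for the spectral norm.

We prove that, for fixed $\ell\ge2$ and $\delta>0$, and for all $m\le n$ and $0<\epsilon\le\frac12$, both quantities satisfy
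$$
\Omega\left(m\min\{m,\epsilon^{-1/2}\}^{\ell-2-\delta}+\sqrt{mn}\right)\ \le\ s\ \le\ O\left(m\epsilon^{-(\ell-2)/2}+\sqrt{mn}\right). \tag{2}
$$
Thus for $\ell\times n\times n$ tensors with $n\ge\epsilon^{-1/2}$, the program of [14] can be shrunk by a factor of order $\epsilon^{-1/2}$, and by no higher power of $1/\epsilon$. With three slices, for example, the least size in this range is $n\epsilon^{-1/2+o(1)}$ as $\epsilon\to0$.

The closest earlier lower bounds descend from the work of Lee, Raghavendra and Steurer [17], recently strengthened for constraint satisfaction problems by Kothari and Lin [16]. Harrow, Natarajan and Wu [11] and Gharibian, Hecht and Rudolph [8] proved lower bounds for the related problem of optimizing over separable states, with both local dimensions growing. We know of no earlier result that determines the exponent for a fixed $\ell\ge3$. For that purpose no constant factor may be lost in any exponent, whereas [17, Theorem 1.8] already loses a factor of about two.

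Our lower bound has three steps.

1. We bound the order of approximate positive semidefinite factorizations of a matrix built from a Reed–Solomon code. We follow the strategy of [17], including its use of Grigoriev's knapsack function [10] and its degree reduction, in a form that avoids the loss just mentioned.
2. We prove a direct sum bound, which supplies the factor $m$ in (2). Its potential function is inspired by spectral sparsification and online row sampling [1, 4].
3. We realize the matrix by tensors with only $\ell$ slices. This step borrows phase estimation and the clock construction from quantum complexity [15].

Section 2 gives the smaller program. Section 3 contains the first two steps of the lower bound. Section 4 constructs the tensors, proves (2) and treats higher orders. Section 5 records what remains open.

## 2 Semidefinite approximation schemes

A norm without a subscript is Euclidean or Frobenius, and $[b]=\{1,\dots,b\}$. Expectations over finite sets are uniform. For a tensor $\mathcal Z$ with slices $Z_i\in\mathbb R^{m\times n}$, we write $\mathcal Z(\boldsymbol x)=\sum_ix_iZ_i$, so that
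$$\|\mathcal Z\|_\sigma=\max_{\|\boldsymbol x\|=1}\|\mathcal Z(\boldsymbol x)\|_\sigma .$$
The matrix $\operatorname{Mat}(\mathcal Z)\in\mathbb R^{\ell m\times n}$ stacks the slices vertically. Throughout, $0<\epsilon\le\frac12$.

### 2.1 Formulations and factorizations

The following facts are standard [5, 9]. We include a proof for the form we need.

**Lemma 2.1.** *Suppose that one of the two norms has a formulation of size $r$ and error $\epsilon$. Then $r\ge\sqrt{\ell mn}$, and the other norm has a formulation of size at most $r+1$ and error $\epsilon$. Moreover, there are positive semidefinite matrices $A_{\mathcal Z}$ and $B_{\mathcal T}$ of order $r+1$ such that*
$$
\langle A_{\mathcal Z},B_{\mathcal T}\rangle=1+2\epsilon-\langle\mathcal T,\mathcal Z\rangle\quad\text{whenever }\|\mathcal Z\|_\sigma\le1\text{ and }\|\mathcal T\|_*\le1. \tag{3}
$$

*Proof.* The argument is symmetric in the two norms, so assume (1). The image of the feasible region is convex, and its closure contains the spectral unit ball. Hence the image contains the interior of that ball. Counting dimensions gives $r^2\ge\ell mn$.

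After restricting to the smallest face of the positive semidefinite cone that contains the feasible region, we may assume that $\mathbb L$ contains a positive definite matrix. By strong duality, the supremum in (1) is at most $1+\epsilon$ if and only if there are $Y\succeq O$ and $c\ge0$ with
$$
1+\epsilon-\langle\mathcal T,\pi(X)\rangle=\langle Y,X\rangle+c\quad\text{for all }X\in\mathbb L. \tag{4}
$$
The set of such $\mathcal T$ lies between the nuclear unit ball and $1+\epsilon$ times that ball. Since $\pi$ is onto, (4) determines $\mathcal T$ as an affine function of $\operatorname{diag}(Y,c)$ on an affine subspace. This is a formulation for the spectral norm.

By (4), the matrices $\operatorname{diag}(X,1)$ and $\operatorname{diag}(Y,c)$ factorize $1+\epsilon-\langle\mathcal T,\mathcal Z\rangle$ on the two open unit balls. Apply this to $t\mathcal T$ and $t\mathcal Z$ with $t^2=(1+\epsilon)/(1+2\epsilon)$, and divide both factors by $t$. This gives (3). ∎

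### 2.2 Great circle approximation to the sphere

The improvement over [14] comes from the fact that an entire great circle can be handled by one matrix inequality.

Let $\boldsymbol e$ be the first coordinate vector of $\mathbb R^\ell$, and let $q=\max\{1,\lceil\sqrt{(\ell-2)/(4\epsilon)}\,\rceil\}$. Take the vectors in $\{0\}\times\{-q,\dots,q\}^{\ell-1}$ that have some entry equal to $q$, and normalize them. The resulting set $\mathbb U$ has at most $(\ell-1)(2q+1)^{\ell-2}$ elements.

**Lemma 2.2.** *If $\|\mathcal Z(\boldsymbol x)\|_\sigma\le1$ for every $\boldsymbol u\in\mathbb U$ and every unit vector $\boldsymbol x\in\operatorname{span}\{\boldsymbol e,\boldsymbol u\}$, then $\|\mathcal Z\|_\sigma\le(1-\epsilon)^{-1/2}\le1+\epsilon$.*

*Proof.* Let $(\boldsymbol x_0,\boldsymbol y_0,\boldsymbol z_0)$ attain $\|\mathcal Z\|_\sigma$. Write $\boldsymbol x_0=\alpha\boldsymbol e+\beta\boldsymbol w$ with $\boldsymbol w\perp\boldsymbol e$ a unit vector.

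Scale $\pm\boldsymbol w$ so that an entry of largest modulus equals $q$, and round the other entries to integers. This moves a vector of length at least $q$ by at most $\sqrt{\ell-2}/2$. Therefore some $\boldsymbol u\in\mathbb U$ has $(\boldsymbol u^{\mathrm T}\boldsymbol w)^2\ge1-\epsilon$. With the appropriate sign, $\boldsymbol x=\alpha\boldsymbol e\pm\beta\boldsymbol u$ satisfies $\boldsymbol x^{\mathrm T}\boldsymbol x_0\ge\sqrt{1-\epsilon}$.

As in [14, Lemma 3.2], optimality of $\boldsymbol x_0$ gives $(\boldsymbol y_0^{\mathrm T}Z_i\boldsymbol z_0)_i=\|\mathcal Z\|_\sigma\boldsymbol x_0$. Hence $1\ge\boldsymbol y_0^{\mathrm T}\mathcal Z(\boldsymbol x)\boldsymbol z_0\ge\sqrt{1-\epsilon}\,\|\mathcal Z\|_\sigma$. ∎

For a symmetric matrix $G$ with $\ell\times\ell$ blocks $G_{ij}\in\mathbb R^{m\times m}$, put $G(\boldsymbol x,\boldsymbol x')=\sum_{i,j}x_ix_j'G_{ij}$. Calderón [2] proved that every nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^m$ is a sum of squares of bilinear forms. In terms of Gram matrices, his theorem says that $G(\boldsymbol x,\boldsymbol x)\preceq\|\boldsymbol x\|^2I$ on $\operatorname{span}\{\boldsymbol e,\boldsymbol u\}$ if and only if
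$$
\begin{bmatrix}I-G(\boldsymbol e,\boldsymbol e)&S_{\boldsymbol u}-G(\boldsymbol e,\boldsymbol u)\\ S_{\boldsymbol u}^{\mathrm T}-G(\boldsymbol u,\boldsymbol e)&I-G(\boldsymbol u,\boldsymbol u)\end{bmatrix}\succeq O
\quad\text{for some skew-symmetric }S_{\boldsymbol u}. \tag{5}
$$

To link $G$ with $\mathcal Z$, let $a=\lceil\sqrt{n/(\ell m)}\,\rceil$. Split the columns of $\operatorname{Mat}(\mathcal Z)$ into $a$ groups of $\lceil n/a\rceil$ columns, padding with zeros, and stack the groups vertically into a matrix $Y$. Introduce a symmetric matrix $W$ with $a\times a$ blocks of order $\ell m$, and require
$$
\begin{bmatrix}W&Y\\Y^{\mathrm T}&I\end{bmatrix}\succeq O,\qquad G=\sum_{i=1}^aW_{ii}. \tag{6}
$$
These constraints imply $G\succeq\operatorname{Mat}(\mathcal Z)\operatorname{Mat}(\mathcal Z)^{\mathrm T}$, with equality for $W=YY^{\mathrm T}$.

**Theorem 2.3.** *For $\ell\ge2$, maximizing $\langle\mathcal T,\mathcal Z\rangle$ subject to (6), and to (5) for all $\boldsymbol u\in\mathbb U$, is a formulation with error $\epsilon$ for the nuclear norm. Its size is at most*
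$$
2m(\ell-1)(2q+1)^{\ell-2}+2\sqrt{\ell mn}+\ell m+1 .
$$

*Proof.* If $\|\mathcal Z\|_\sigma\le1$, take $W=YY^{\mathrm T}$. Then $G(\boldsymbol x,\boldsymbol x)=\mathcal Z(\boldsymbol x)\mathcal Z(\boldsymbol x)^{\mathrm T}\preceq\|\boldsymbol x\|^2I$, so (5) is solvable.

Conversely, a feasible point satisfies $\mathcal Z(\boldsymbol x)\mathcal Z(\boldsymbol x)^{\mathrm T}\preceq G(\boldsymbol x,\boldsymbol x)\preceq I$ on all the circles. Lemma 2.2 gives $\|\mathcal Z\|_\sigma\le1+\epsilon$.

Each inequality (5) has order $2m$. The inequality (6) has order $a\ell m+\lceil n/a\rceil$ and contains $\mathcal Z$ among its entries. ∎

For $4\times10\times10$ tensors and $\epsilon=10^{-3}$, this program has at most $6627$ blocks of order $20$ and one block of order $50$. The grid used in [14, Table 2] has $219661$ blocks of order $20$.

## 3 Lower bounds for positive semidefinite factorizations

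Fix an integer $p\ge2$ and let $K=2p-1$. Consider the multilinear polynomial
$$
f(\boldsymbol\xi)=\frac1{K^2}\Big(K-1+\sum_{a\ne a'}\xi_a\xi_{a'}\Big), \tag{7}
$$
where the sum runs over ordered pairs in $[K]$. On $\{\pm1\}^K$ it equals $((\sum_a\xi_a)^2-1)/K^2$, which lies in $[0,1]$ because $K$ is odd. By multilinearity, $0\le f\le1$ on all of $[-1,1]^K$.

Grigoriev [10] proved that, as a function on $\{\pm1\}^K$, $f$ is not a sum of squares of polynomials of degree at most $(K-1)/2=p-1$; see also [17, Theorem 1.12]. These sums of squares form a closed convex cone. By separation, there are $\mu:\{\pm1\}^K\to[-1,1]$ and $\eta\in(0,\frac18]$, depending only on $p$, such that
$$
\mathbb E\,\mu f=-8\eta,\qquad \mathbb E\,\mu g^2\ge0\quad\text{whenever }\deg g\le p-1. \tag{8}
$$

Let $M\ge K$ be prime and let $\Omega=\{0,\dots,M-1\}^p$. For $\omega=(\omega_0,\dots,\omega_{p-1})\in\Omega$ and $a\in[K]$, put
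$$
c_a(\omega)=\sum_{i=0}^{p-1}\omega_ia^i\bmod M .
$$
By polynomial interpolation, any $p$ of these $K$ values determine $\omega$.

A *coloring* $\chi$ assigns a sign $\chi_{a,c}$ to each $a\in[K]$ and each residue $c$ modulo $M$. Write $\chi[\omega]=(\chi_{a,c_a(\omega)})_{a\in[K]}$. We study the matrix with entries $f(\chi[\omega])$.

### 3.1 One copy

**Lemma 3.1.** *There is $c_0=c_0(p)>0$ with the following property. If positive semidefinite matrices $A_\chi,B_\omega$ of order $r$ satisfy*
$$
\mathbb E_\chi\mathbb E_\omega\,\big|\langle A_\chi,B_\omega\rangle-f(\chi[\omega])\big|\le\eta,
$$
*then $r\ge c_0(M/\ln M)^p$.*

*Proof.* Since $\mathbb Ef\ge8\eta$, the matrices $B_\omega$ do not all vanish. Restricting to the range of their sum and changing basis, we may assume $\mathbb E_\omega B_\omega=I$. Then
$$\operatorname{tr}A_\chi=\mathbb E_\omega\langle A_\chi,B_\omega\rangle\le1+e_\chi,$$
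where $e_\chi\ge0$ and $\mathbb E_\chi e_\chi\le\eta$.

Let $\Omega'=\{\omega:\operatorname{tr}B_\omega\le r/\eta\}$. By Markov's inequality, it contains at least a fraction $1-\eta$ of $\Omega$. Write $\mathbb E'_\omega[\,\cdot\,]=\mathbb E_\omega[\mathbf 1_{\Omega'}\,\cdot\,]$ and define
$$
F(\chi)=\mathbb E'_\omega\,\mu(\chi[\omega])B_\omega .
$$
Then $-I\preceq F\preceq I$, and the entries of $F$ have degree at most $K$ in $\chi$.

*Step 1: $F$ often has a negative eigenvalue.* For fixed $\omega$, the vector $\chi[\omega]$ is uniform on $\{\pm1\}^K$. Hence (8) gives
$$
\mathbb E_\chi\langle A_\chi,F(\chi)\rangle\le-8\eta(1-\eta)+\eta\le-6\eta .
$$
Let $\mathscr E$ be the event $\lambda_{\min}(F(\chi))\le-\eta$. The inner product $\langle A_\chi,F(\chi)\rangle$ is at least $-\operatorname{tr}A_\chi$ on $\mathscr E$, and at least $-\eta\operatorname{tr}A_\chi$ elsewhere. Thus $6\eta\le(\Pr\mathscr E+\eta)+2\eta$, and in particular $\Pr\mathscr E\ge\eta$.

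*Step 2: a polynomial of low degree detects it.* Let $P=(I-F)^t$. Summing $(1-\lambda)^{2t}(\lambda+\eta/2)$ over the eigenvalues $\lambda$ of $F$ gives
$$
\mathbb E_\chi\operatorname{tr}\big(P^2(F+\tfrac\eta2I)\big)\le2r(1+\tfrac\eta2)^{2t}-\tfrac{\eta^2}2(1+\eta)^{2t}.
$$
The right side is negative for some positive integer $t=O_p(\ln 2r)$. Fix this $t$, and multiply $P$ by a constant so that $\mathbb E_\chi\|P\|^2=1$. Then
$$
\mathbb E'_\omega\mathbb E_\chi\,\mu(\chi[\omega])\|B_\omega^{1/2}P\|^2=\mathbb E_\chi\operatorname{tr}(P^2F)\le-\eta/2. \tag{9}
$$

*Step 3: degree reduction.* Expand $P=\sum_S\chi^SP_S$ in multilinear monomials. Here $|S|\le Kt$ and $\sum_S\|P_S\|^2=1$. For each $\omega$, write $P=P^{\rm lo}_\omega+P^{\rm hi}_\omega$, where $P_\omega^{\rm hi}$ collects the monomials that contain at least $p$ of the $K$ variables in $\chi[\omega]$.

Any $p$ variables occur together in $\chi[\omega]$ for at most one $\omega$. A given monomial therefore occurs in $P_\omega^{\rm hi}$ for at most $(Kt)^p$ values of $\omega$. Parseval's identity yields
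$$
\beta^2:=\mathbb E'_\omega\mathbb E_\chi\|B_\omega^{1/2}P^{\rm hi}_\omega\|^2\le\frac r\eta\cdot\frac{(Kt)^p}{M^p},
$$
and also
$$
\mathbb E'_\omega\mathbb E_\chi\|B_\omega^{1/2}P^{\rm lo}_\omega\|^2\le\mathbb E_\omega\mathbb E_\chi\|B_\omega^{1/2}P\|^2=1 .
$$

Once the variables outside $\chi[\omega]$ are fixed, the entries of $B_\omega^{1/2}P_\omega^{\rm lo}$ have degree at most $p-1$. By (8),
$$\mathbb E_\chi\,\mu(\chi[\omega])\|B_\omega^{1/2}P_\omega^{\rm lo}\|^2\ge0 .$$
Using $|\mu|\le1$ and the Cauchy–Schwarz inequality, the left side of (9) is therefore at least $-2\beta-\beta^2$. This forces $\beta\ge\eta/6$, so
$$
r(Kt)^p\ge\eta^3M^p/36 .
$$
If $r\le M^p$, then $t=O_p(\ln M)$ and the claim follows. If $r>M^p$, the claim is immediate. ∎

### 3.2 Many copies

We next show that $b$ copies of the matrix, each of which can be switched off, multiply this lower bound by $\Omega(b)$. Set $\rho=(\eta/29)^2$.

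**Lemma 3.2.** *There is $c_1=c_1(p)>0$ with the following property. Let $A_{J,\chi}$ and $B_{i,\omega}$, for $J\subseteq[b]$ and $i\in[b]$, be positive semidefinite matrices of order $r$ such that*
$$
\big|\langle A_{J,\chi},B_{i,\omega}\rangle-\mathbf 1_{i\in J}\,f(\chi[\omega])\big|\le\rho\quad\text{for all }J,\chi,i,\omega. \tag{10}
$$
*Then $r\ge c_1b(M/\ln M)^p$.*

*Proof.* Put $C_i=\mathbb E_\omega B_{i,\omega}$. As before, we may assume $\sum_iC_i=I$. Then $\operatorname{tr}A_{J,\chi}\le2b$. We will assign to each copy a projection of rank $d_i$, with $\sum_id_i=O(r)$, so that many copies are still approximately factorized after projection.

Choose $J$ uniformly at random, revealing the decisions for $i=1,\dots,b$ in order. Start with $\Phi_0=\rho I$. Given $\Phi_{i-1}\succ O$, let
$$\widetilde C_i=\Phi_{i-1}^{-1/2}C_i\Phi_{i-1}^{-1/2}.$$
Let $\Pi_i$ be its spectral projector for the eigenvalues greater than $\frac12$, and let $d_i=\operatorname{rank}\Pi_i$. Define
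$$
\Gamma_i=\Phi_{i-1}^{-1/2}\Pi_i\Phi_{i-1}^{1/2},\qquad C_i'=(I-\Gamma_i)^{\mathrm T}C_i(I-\Gamma_i).
$$
Then $C_i'=\Phi_{i-1}^{1/2}\widetilde C_i(I-\Pi_i)\Phi_{i-1}^{1/2}\preceq\frac12\Phi_{i-1}$. Set
$$
\Phi_i=\begin{cases}\Phi_{i-1}-C_i'&\text{if }i\in J,\\ \Phi_{i-1}+2C_i&\text{if }i\notin J.\end{cases}
$$
In both cases $\Phi_i\succ O$.

Conditioned on the earlier decisions, the expected value of $\ln\det\Phi_i-\ln\det\Phi_{i-1}$ is
$$
\frac12\sum_{\lambda\le1/2}\ln\big((1-\lambda)(1+2\lambda)\big)+\frac12\sum_{\lambda>1/2}\ln(1+2\lambda)\ \ge\ \frac{\ln2}2\,d_i,
$$
where $\lambda$ runs over the eigenvalues of $\widetilde C_i$. Since $\Phi_b\preceq(\rho+2)I$, we obtain $\mathbb E\sum_id_i\le2r\log_2(1+2/\rho)$. The event $|J|\ge b/2$ has probability at least $\frac12$. We can therefore fix $J$ with
$$
|J|\ge b/2,\qquad\sum_id_i\le4r\log_2(1+2/\rho). \tag{11}
$$

From $\Phi_b\succ O$ we have $\sum_{i\in J}C_i'\preceq\rho I+2\sum_{i\notin J}C_i$. Together with (10), this gives
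$$\sum_{i\in J}\langle A_{J,\chi},C_i'\rangle\le4b\rho\quad\text{for every }\chi .$$
Hence at least $b/4$ indices $i\in J$ satisfy $\mathbb E_\chi\langle A_{J,\chi},C_i'\rangle\le16\rho$.

Fix such an $i$, and put
$$
B_\omega'=\Gamma_i^{\mathrm T}B_{i,\omega}\Gamma_i,\qquad t_{\chi,\omega}=\|B_{i,\omega}^{1/2}(I-\Gamma_i)A_{J,\chi}^{1/2}\| .
$$
Then $\mathbb E_\chi\mathbb E_\omega t_{\chi,\omega}^2\le16\rho$. Since $\|B_{i,\omega}^{1/2}A_{J,\chi}^{1/2}\|^2\le2$, the triangle inequality gives
$$
|\langle A_{J,\chi},B'_\omega\rangle-\langle A_{J,\chi},B_{i,\omega}\rangle|\le3t_{\chi,\omega}+t_{\chi,\omega}^2 .
$$
So $\langle A_{J,\chi},B_\omega'\rangle$ approximates $f(\chi[\omega])$ with mean error at most $\rho+12\sqrt\rho+16\rho\le\eta$.

All the $B_\omega'$ have range inside the range of $\Gamma_i^{\mathrm T}$. Compressing both factors to that space gives a factorization of order $d_i$. By Lemma 3.1, $d_i\ge c_0(M/\ln M)^p$. Summing over these indices and applying (11) completes the proof. ∎

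## 4 Lower bounds for the tensor norms

Let $k=\ell-1\ge2$, fix $h\ge1$, and use Section 3 with $p=kh$. We store the $p$ digits of $\omega$ in $k$ angles on the unit sphere, with $h$ digits in each angle. Resolving these digits will need slices of order roughly $M^h$ and accuracy roughly $M^{-2h}$.

### 4.1 Construction of the tensors

**Lemma 4.1.** *There is $C=C(\ell,h)$ such that the following exist for every prime $M\ge K$:*

- *an integer $n_0\le CM^{h+3}$ and a number $\tau\ge(CM^{h+1})^{-2}$;*
- *tensors $\mathcal Z_0,\mathcal Z_\chi\in\mathbb R^{\ell\times n_0\times n_0}$ of spectral norm at most one;*
- *rank-one tensors $\mathcal T_\omega$ of norm one, independent of $\chi$.*

*For all $\chi$ and $\omega$, they satisfy*
$$
|1-\langle\mathcal T_\omega,\mathcal Z_0\rangle|\le\frac{\rho\tau}2,\qquad
\big|1-\langle\mathcal T_\omega,\mathcal Z_\chi\rangle-\tau f(\chi[\omega])\big|\le\frac{\rho\tau}2. \tag{12}
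$$

*Proof.* Let $R\ge12$ be an integer, to be fixed at the end. In this proof, constants in $O(\cdot)$ depend only on $\ell$ and $h$. They do not depend on $R$ or $M$.

*Step 1: storing digits in angles.* For $j\in[k]$ and $g\in[h]$, let $i(j,g)=(j-1)h+g-1$. Define $\boldsymbol\theta^\omega\in\mathbb R^k$ and $\boldsymbol\alpha_a\in\mathbb Z^k_{\ge0}$ by
$$
\theta^\omega_j=\frac{2\pi}M\sum_{g=1}^h\omega_{i(j,g)}(RM)^{-g},\qquad
\alpha_{a,j}=\sum_{g=1}^ha^{i(j,g)}(RM)^g .
$$
As $(M-1)/(RM-1)\le1/R$, we have $0\le\theta_j^\omega\le2\pi/R$.

In $(RM)^g\theta_j^\omega$, the digits before the $g$th contribute a multiple of $2\pi$, and those after it contribute at most $2\pi/(RM)$. Consequently,
$$
\boldsymbol\alpha_a^{\mathrm T}\boldsymbol\theta^\omega\equiv\frac{2\pi}M\big(c_a(\omega)+O(1/R)\big)\pmod{2\pi}. \tag{13}
$$

*Step 2: reading the colors.* Let $\boldsymbol v(\varphi)=M^{-1/2}(e^{\mathrm iu\varphi})_{u=0}^{M-1}$. The vectors $\boldsymbol v(2\pi c/M)$, $0\le c<M$, are orthonormal. Hence
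$$
E_a=\sum_c\chi_{a,c}\,\boldsymbol v(2\pi c/M)\boldsymbol v(2\pi c/M)^*
$$
is Hermitian of spectral norm one.

For $\boldsymbol\theta\in\mathbb R^k$, put
$$\xi_a(\boldsymbol\theta)=\boldsymbol v(\boldsymbol\alpha_a^{\mathrm T}\boldsymbol\theta)^*E_a\boldsymbol v(\boldsymbol\alpha_a^{\mathrm T}\boldsymbol\theta)\in[-1,1].$$
Since $\|\boldsymbol v(\varphi)-\boldsymbol v(\varphi')\|\le M|\varphi-\varphi'|$, (13) gives $\xi_a(\boldsymbol\theta^\omega)=\chi_{a,c_a(\omega)}+O(1/R)$. Therefore
$$
f(\boldsymbol\xi(\boldsymbol\theta))\ge0\ \text{ for all }\boldsymbol\theta,\qquad
f(\boldsymbol\xi(\boldsymbol\theta^\omega))=f(\chi[\omega])+O(1/R). \tag{14}
$$

Let $w=K(K-1)M^2$. Define a unit vector in $\mathbb C^w$ and a Hermitian matrix by
$$
\boldsymbol\phi(\boldsymbol\theta)=\frac1{\sqrt{K(K-1)}}\bigoplus_{a\ne a'}\boldsymbol v(\boldsymbol\alpha_a^{\mathrm T}\boldsymbol\theta)\otimes\boldsymbol v(\boldsymbol\alpha_{a'}^{\mathrm T}\boldsymbol\theta),
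\qquad
Q'_\chi=\frac{K-1}{K^2}\bigoplus_{a\ne a'}(I+KE_a\otimes E_{a'}).
$$
Then $\|Q_\chi'\|_\sigma\le1$, and (7) gives $\boldsymbol\phi(\boldsymbol\theta)^*Q_\chi'\boldsymbol\phi(\boldsymbol\theta)=f(\boldsymbol\xi(\boldsymbol\theta))$.

Each entry of $\boldsymbol\phi(\boldsymbol\theta)$ has the form $w^{-1/2}e^{\mathrm i\boldsymbol\beta^{\mathrm T}\boldsymbol\theta}$. Its frequency $\boldsymbol\beta\in\mathbb Z_{\ge0}^k$ has coordinate sum at most
$$N:=2MpK^p(RM)^h .$$

*Step 3: generating $\boldsymbol\phi$ by equations linear in $\boldsymbol x$.* Write $\boldsymbol x=(x_0,\dots,x_k)$. Put $\zeta_0=x_0$ and $\zeta_j=x_0+\mathrm ix_j$ for $j\in[k]$. When $x_0\ne0$, let $\theta_j(\boldsymbol x)=2\arctan(x_j/x_0)$, so that $\zeta_j/\overline{\zeta_j}=e^{\mathrm i\theta_j(\boldsymbol x)}$ for $j\in[k]$.

Choose diagonal $w\times w$ matrices $D_1,\dots,D_{2N-1}$ as follows. In a diagonal position of frequency $\boldsymbol\beta$, each $\zeta_j$ with $j\in[k]$ appears in exactly $\beta_j$ of the matrices $D_1,\dots,D_N$. All remaining diagonal entries equal $\zeta_0$.

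Let $\Pi$ be the orthogonal projector onto $\boldsymbol\phi(\boldsymbol0)$. For $\boldsymbol\psi=(\boldsymbol\psi_0,\dots,\boldsymbol\psi_{2N-1})\in(\mathbb C^w)^{2N}$, define
$$
L(\boldsymbol x)\boldsymbol\psi=\Big(x_0(I-\Pi)\boldsymbol\psi_0,\ \big(\overline{D_t}\boldsymbol\psi_t-D_t\boldsymbol\psi_{t-1}\big)_{t=1}^{2N-1}\Big).
$$
Thus $L(\boldsymbol x)=\sum_jx_jL_j$ with $\|L_j\|_\sigma\le2$.

Suppose that $x_0\neq0$. The matrices $U_0=I$ and $U_t=\overline{D_t}^{\,-1}D_tU_{t-1}$ are unitary, and $U_t\boldsymbol\phi(\boldsymbol0)=\boldsymbol\phi(\boldsymbol\theta(\boldsymbol x))$ for $t\ge N$. The unit vector
$$
\boldsymbol y(\boldsymbol x)=(2N)^{-1/2}\big(U_t\boldsymbol\phi(\boldsymbol0)\big)_{t=0}^{2N-1}
$$
lies in the kernel of $L(\boldsymbol x)$.

Let $Q_\chi$ act as zero on the first $N$ components and as $2Q_\chi'$ on each of the last $N$. Then $\|Q_\chi\|_\sigma\le2$ and
$$
\boldsymbol y(\boldsymbol x)^*Q_\chi\boldsymbol y(\boldsymbol x)=f(\boldsymbol\xi(\boldsymbol\theta(\boldsymbol x)))\ge0. \tag{15}
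$$

We also need a version of (15) for vectors near the kernel. With $\widetilde{\boldsymbol\psi}_t=U_t^{-1}\boldsymbol\psi_t$, the inequalities $|\zeta_j|\ge|x_0|$ give
$$
\|L(\boldsymbol x)\boldsymbol\psi\|^2\ge x_0^2\Big(\|\widetilde{\boldsymbol\psi}_0-\Pi\boldsymbol\psi_0\|^2+\sum_{t=1}^{2N-1}\|\widetilde{\boldsymbol\psi}_t-\widetilde{\boldsymbol\psi}_{t-1}\|^2\Big).
$$
By telescoping and the Cauchy–Schwarz inequality, each $\|\widetilde{\boldsymbol\psi}_t-\Pi\boldsymbol\psi_0\|^2$ is at most $2N$ times the bracket. The vector $(U_t\Pi\boldsymbol\psi_0)_t$ is a multiple of $\boldsymbol y(\boldsymbol x)$. Hence the orthogonal projection $\boldsymbol\psi'$ of $\boldsymbol\psi$ onto $\mathbb C\boldsymbol y(\boldsymbol x)$ satisfies
$$\|\boldsymbol\psi-\boldsymbol\psi'\|\le2N\|L(\boldsymbol x)\boldsymbol\psi\|/|x_0| .$$
For $\|\boldsymbol\psi\|=1$ and $|x_0|\ge\frac12$, it follows from (15) that
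$$
\boldsymbol\psi^*Q_\chi\boldsymbol\psi\ge\boldsymbol\psi'^*Q_\chi\boldsymbol\psi'-4\|\boldsymbol\psi-\boldsymbol\psi'\|\ge-16N\|L(\boldsymbol x)\boldsymbol\psi\|. \tag{16}
$$

*Step 4: the tensors $\mathcal Z_0$ and $\mathcal Z_\chi$.* Identify $(\mathbb C^w)^{2N}$ with $\mathbb R^{m_0}$, where $m_0=4Nw$. Then the $L_j$ become real matrices, and $Q_\chi$ becomes real symmetric. Norms and quadratic forms are unchanged. Set
$$
\tau=\frac1{RN^2},\qquad H(\boldsymbol x)=\frac1{8\ell}L(\boldsymbol x)^{\mathrm T}L(\boldsymbol x)+6\tau(\|\boldsymbol x\|^2-x_0^2)I .
$$
For every unit vector $\boldsymbol x$,
$$
H(\boldsymbol x)+2\tau Q_\chi\succeq-\frac{2048\,\ell\,\tau}{R}I. \tag{17}
$$
Indeed, if $|x_0|<\frac12$, then $H(\boldsymbol x)\succeq4\tau I\succeq-2\tau Q_\chi$. Otherwise (17) follows from (16) and the inequality $s^2/(8\ell)-32\tau Ns\ge-2048\,\ell\tau^2N^2$, valid for all real $s$.

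Consider the block matrix
$$
\widehat H=\frac1{8\ell}\big[L_i^{\mathrm T}L_j\big]_{i,j}+6\tau\operatorname{diag}(O,I,\dots,I).
$$
Each summand lies between $O$ and $\frac12I$. We may therefore define tensors in $\mathbb R^{\ell\times m_0\times\ell m_0}$ by
$$
\operatorname{Mat}(\mathcal Z_0)=(I-\widehat H)^{1/2},\qquad\mathcal Z_\chi(\boldsymbol x)=(I-\tau Q_\chi)\mathcal Z_0(\boldsymbol x).
$$
For unit $\boldsymbol x$ we have $\mathcal Z_0(\boldsymbol x)\mathcal Z_0(\boldsymbol x)^{\mathrm T}=I-H(\boldsymbol x)$. Thus $\|\mathcal Z_0\|_\sigma\le1$.

For a unit vector $\boldsymbol y$, put $\boldsymbol\psi=(I-\tau Q_\chi)\boldsymbol y$, so that $\|\boldsymbol\psi\|\le2$. The scalar inequality $(1-t)^{-2}\ge1+2t$, valid for $t<1$, gives $1\ge\boldsymbol\psi^{\mathrm T}(I+2\tau Q_\chi)\boldsymbol\psi$. By (17),
$$
\|\mathcal Z_\chi(\boldsymbol x)^{\mathrm T}\boldsymbol y\|^2=\boldsymbol\psi^{\mathrm T}(I-H(\boldsymbol x))\boldsymbol\psi\le1-\boldsymbol\psi^{\mathrm T}(H(\boldsymbol x)+2\tau Q_\chi)\boldsymbol\psi\le1+O(\tau/R).
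$$
Hence $\|\mathcal Z_\chi\|_\sigma\le1+O(\tau/R)$.

*Step 5: the tensors $\mathcal T_\omega$.* Let $\boldsymbol x$ be the normalization of $(1,\tan(\theta^\omega_1/2),\dots,\tan(\theta_k^\omega/2))$. We use only the following two properties of this unit vector:
$$
\boldsymbol\theta(\boldsymbol x)=\boldsymbol\theta^\omega,\qquad1-x_0^2=O(1/R). \tag{18}
$$
The vector $\boldsymbol y=\boldsymbol y(\boldsymbol x)$ is an eigenvector of $\mathcal Z_0(\boldsymbol x)\mathcal Z_0(\boldsymbol x)^{\mathrm T}$ with eigenvalue $\nu^2$, where
$$\nu=\big(1-6\tau(1-x_0^2)\big)^{1/2}=1-O(\tau/R).$$
Thus $\boldsymbol z=\mathcal Z_0(\boldsymbol x)^{\mathrm T}\boldsymbol y/\nu$ is a unit vector with $\mathcal Z_0(\boldsymbol x)\boldsymbol z=\nu\boldsymbol y$.

Let $\mathcal T_\omega=\boldsymbol x\otimes\boldsymbol y\otimes\boldsymbol z$, which does not depend on $\chi$. Then $\langle\mathcal T_\omega,\mathcal Z_0\rangle=\nu$. By (14) and (15),
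$$
\langle\mathcal T_\omega,\mathcal Z_\chi\rangle=\nu(1-\tau\boldsymbol y^{\mathrm T}Q_\chi\boldsymbol y)=1-\tau f(\chi[\omega])+O(\tau/R).
$$

Divide each $\mathcal Z_\chi$ by $\max\{1,\|\mathcal Z_\chi\|_\sigma\}$. This changes the last value by $O(\tau/R)$. Now fix $R$, depending only on $\ell$ and $h$, so large that (12) holds. Finally, pad the second mode with zeros to dimension $n_0=\ell m_0$. For this fixed $R$, the number $N$ is a constant multiple of $M^{h+1}$, which gives the stated bounds on $n_0$ and $\tau$. ∎

### 4.2 The optimal exponent for large slices

Placing copies of these tensors along the diagonal gives the main result.

**Theorem 4.2.** *Fix $\ell\ge2$ and $\delta>0$. There are $c=c(\ell,\delta)>0$ and $C=C(\ell)$ such that, for all $m\le n$ and $0<\epsilon\le\frac12$, both $s=s_*(\ell,m,n,\epsilon)$ and $s=s_\sigma(\ell,m,n,\epsilon)$ satisfy*
$$
c\left(m\min\{m,\epsilon^{-1/2}\}^{\ell-2-\delta}+\sqrt{mn}\right)\le s\le C\left(m\epsilon^{-(\ell-2)/2}+\sqrt{mn}\right).
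$$

*Proof.* The upper bound follows from Theorem 2.3 and Lemma 2.1. That lemma also gives $s\ge\sqrt{mn}\ge m$. With $\Lambda=\min\{m,\epsilon^{-1/2}\}$, it remains to prove $s=\Omega(m\Lambda^{\ell-2-\delta})$ for $\ell\ge3$ and sufficiently large $\Lambda$.

Choose $h$ so large that
$$
\frac{(\ell-2)h-4}{h+3}\ge\ell-2-\delta .
$$
There is a constant $C'=C'(\ell,h)$ such that $C'M^{h+3}\le\Lambda$ implies both $n_0\le m$ and $4\epsilon\le\rho\tau$ in Lemma 4.1. For large $\Lambda$, Bertrand's postulate provides a prime $M\ge K$ that satisfies this condition and has $M=\Theta(\Lambda^{1/(h+3)})$.

Let $b=\lfloor m/n_0\rfloor\ge m/(2n_0)$. For $J\subseteq[b]$, let $\mathcal Z_{J,\chi}$ have block diagonal slices, with $\mathcal Z_\chi$ in the blocks indexed by $J$ and $\mathcal Z_0$ in the others. Let $\mathcal T_{i,\omega}$ be $\mathcal T_\omega$ placed in block $i$. Pad both with zeros to format $\ell\times m\times n$. Then $\|\mathcal Z_{J,\chi}\|_\sigma\le1$ and $\|\mathcal T_{i,\omega}\|_*=1$. By (12),
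$$
\left|\frac{1+2\epsilon-\langle\mathcal T_{i,\omega},\mathcal Z_{J,\chi}\rangle}\tau-\mathbf 1_{i\in J}\,f(\chi[\omega])\right|\le\rho .
$$
By Lemma 2.1, the quotient has a positive semidefinite factorization of order $s+1$. Since $p=(\ell-1)h$ and $(\ln M)^p=O(M)$, Lemma 3.2 gives
$$
s+1\ge c_1b\left(\frac M{\ln M}\right)^p=\Omega\big(mM^{(\ell-2)h-4}\big)=\Omega\big(m\Lambda^{\ell-2-\delta}\big).\qquad∎
$$

**Corollary 4.3.** *For fixed $\ell\ge2$, the least size of a formulation with error $\epsilon$ for either norm on $\mathbb R^{\ell\times n\times n}$ is $n\,\epsilon^{-(\ell-2)/2+o(1)}$ as $\epsilon\to0$, uniformly over $n\ge\epsilon^{-1/2}$.*

Taking $\epsilon=n^{-2}$ gives size $n^{\ell-1-o(1)}$. In particular, there is no function $g$ for which formulations of size $g(\ell)(n/\epsilon)^{o(\ell)}$ exist for all $\ell$, $n$ and $\epsilon$.

### 4.3 Higher-order tensors

The norms and their formulations are defined in the same way for tensors of order $d$. The relevant parameter becomes the total dimension of the fixed spheres.

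**Theorem 4.4.** *Fix $d\ge3$, $\ell_1,\dots,\ell_{d-2}\ge2$ and $\delta>0$, and let $k=\sum_i(\ell_i-1)$. For $m\le n$ and $0<\epsilon\le\frac12$, the least size $s$ of a formulation with error $\epsilon$ for either norm on $\mathbb R^{\ell_1\times\dots\times\ell_{d-2}\times m\times n}$ satisfies*
$$
\Omega\left(m\min\{m,\epsilon^{-1/2}\}^{k-1-\delta}+\sqrt{mn}\right)\le s\le O\left(m\epsilon^{-(k-1)/2}+\sqrt{mn}\right).
$$

*Proof.* Merge the first $d-2$ modes into one of dimension $\ell=\prod_i\ell_i$. Lemma 2.1 uses only the duality of the two norms, so it still applies.

For the upper bound, let $\epsilon'=\epsilon/(d-2)$. Use the circles of Section 2.2, with accuracy $\epsilon'$, in the first mode. In each other fixed mode $i$, the same rounding gives $O(\epsilon^{-(\ell_i-1)/2})$ unit vectors such that every unit vector has inner product at least $\sqrt{1-\epsilon'}$ in modulus with one of them.

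The tensor product of a circle with one such vector from each other mode is a great circle in $\mathbb R^\ell$. Impose (5) on these $O(\epsilon^{-(k-1)/2})$ circles, together with (6). Every tensor of spectral norm at most one is feasible. Applying the argument of Lemma 2.2 one mode at a time shows that every feasible tensor has spectral norm at most
$$(1-\epsilon')^{-(d-2)/2}\le(1-\epsilon)^{-1/2}\le1+\epsilon .$$

For the lower bound, we may assume $k\ge2$. Index each fixed mode from zero. In the merged mode, let $x_0$ be the coordinate with multi-index $(0,\dots,0)$. Let $x_1,\dots,x_k$ be the coordinates whose multi-index has exactly one nonzero entry.

Carry out Lemma 4.1 with $p=kh$ and all $\ell$ slices, setting $L_j=O$ for the remaining coordinates. Steps 1–4 are unchanged. They bound the spectral norm of order three, which dominates that of order $d$.

In Step 5, take $\boldsymbol x=\boldsymbol x^{(1)}\otimes\dots\otimes\boldsymbol x^{(d-2)}$. Here $\boldsymbol x^{(i)}$ is the normalization of the vector whose first entry is $1$ and whose other entries are the numbers $\tan(\theta_j^\omega/2)$ belonging to mode $i$. Then (18) holds, and $\mathcal T_\omega$ has rank one as a tensor of order $d$. The proof of Theorem 4.2 now applies with $k-1$ in place of $\ell-2$. ∎

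## 5 Concluding remarks

When $m\ge\epsilon^{-1/2}$, the bounds have a simple interpretation. A semidefinite program can treat one dimension of the sphere exactly. Each further dimension costs a factor $\epsilon^{-1/2}$, as it does for a grid, and no choice of auxiliary variables improves this exponent.

The lower bound concerns the size of programs whose feasible region is fixed before the tensor is seen. It does not bound the running time of general algorithms. It also does not apply to programs that select spherical points according to the input, such as those in [3].

Two questions remain. The first is whether the loss $\delta$ can be removed. The second concerns $m<\epsilon^{-1/2}$, where our lower bound stops growing with $1/\epsilon$ and does not determine the optimal size for $\ell\ge3$.
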